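# Unbiased Estimating Equations on Determinantal Divergences and Their Characterization among Barrier Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which multi-dimensional Bregman divergences give an unbiased estimating equation for every increasing function $f$, under a statistical model whose carrier measure does not depend on the parameter. We construct such a divergence from every finite configuration of complex vectors, and determine its models and the exact condition on $f$. In every dimension $d\ge4$, these models include regular exponential families that have no transitive symmetry group and cannot be split by conditioning. We also prove a converse for logarithmic barriers of convex polynomial inequalities of any number and degree, with reciprocal terms allowed under a non-proportionality assumption. Within this class, the bias correction vanishes exactly for direct sums of squared distances, inverse divergences and determinantal divergences. In particular, unbiasedness forces a complex structure on variables shared by several terms.

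## I. Introduction

Maximum likelihood estimation can be made resistant to outliers by downweighting observations that fit the model poorly. The density power divergence [1] and the $\gamma$-divergence [2] are standard examples. Weighting generally biases the estimating equation, and the integral that corrects the bias is seldom available in closed form.

Kobayashi and Watanabe [3], [4] studied losses that apply an increasing function $f$ to a Bregman divergence, and asked when no correction is needed. They showed that none is needed for the Mahalanobis, Itakura–Saito (IS) and inverse divergences. These correspond to the Gaussian, gamma and inverse Gaussian families. They also treated a sum of inverse divergences over separate coordinates. Which other divergences have this property, especially under regular exponential families, was left open.

This paper studies sums whose terms share variables. The smallest example is generated by

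$$
\phi(\xi_1,\xi_2,z)=-k_1\log(\xi_1-\|z\|^2)-k_2\log(\xi_2-\|z\|^2),\qquad z\in\mathbb R^a,\ a\ge1 .
$$

We shall see that its bias correction vanishes if and only if $a=2$ and $k_1=k_2$. The general results are as follows.

1. Every finite configuration of complex vectors defines a divergence that needs no correction (Theorem 1). Its models and the condition on $f$ are explicit (Theorem 2).
2. For indecomposable configurations of at least two vectors, the corresponding regular exponential families arise neither from a transitive group nor from successive conditioning (Theorem 3).
3. Among logarithmic barriers of convex polynomial inequalities, this construction accounts for every way of sharing variables without creating bias (Theorem 4). The same holds with reciprocal terms, provided the polynomial parts are nonconstant and pairwise non-proportional.

Throughout, the carrier measure is independent of the parameter. We do not classify divergences outside the class of Theorem 4.

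## II. $f$-separable losses and bias correction

### A. Setting

A *generator* is a smooth function $\phi$ on an open convex set $\Omega\subseteq\mathbb R^d$ that has a positive definite Hessian and tends to $+\infty$ at every boundary point. Its Bregman divergence is

$$
d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle .
$$

The balls $\{x:d_\phi(x,\theta)\le t\}$ are compact in $\Omega$, locally uniformly in $\theta$.

Let $f$ be increasing and continuously differentiable. The stationary points of the loss $\sum_{i=1}^N f(d_\phi(x_i,\theta))$ solve $\sum_i f'(d_\phi(x_i,\theta))(x_i-\theta)=0$. This equation is unbiased if the following expectation exists and vanishes for all $\theta\in\Omega$:

$$
\mathbb E_\theta\big[f'(d_\phi(X,\theta))(X-\theta)\big]=0. \tag{1}
$$

We consider models with a generating function $g\ge0$ and a fixed carrier measure $\mu$:

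$$
p(dx|\theta)=\frac{1}{C(\theta)}\,g(d_\phi(x,\theta))\,\mu(dx). \tag{2}
$$

Exponential families correspond to $g(t)=e^{-t}$. We call such a family *regular* if its natural parameter space is open.

### B. Correction-free divergences

**Definition 1.** The generator $\phi$, or its divergence, is *correction-free* if there is a nonzero Radon measure $\mu$ on $\Omega$ such that

$$
\int w(d_\phi(x,\theta))(x-\theta)\,\mu(dx)=0 \tag{3}
$$

for all $\theta\in\Omega$ and all continuous, compactly supported $w$ on $[0,\infty)$.

Equation (3) extends to every measurable $w$ for which the integral converges absolutely. It therefore gives (1) for all $f$ and $g$ for which the expectation exists.

Conversely, suppose that a single model (2), with $g$ positive and continuous, satisfies (1) whenever the expectation exists. Choose a continuous $f_0'>|w|/g$ that decays fast enough. Subtracting (1) for $f_0'$ from (1) for $f_0'+w/g$ gives (3).

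The property is unchanged by an invertible affine change of variables and by adding an affine function to $\phi$. Generators related in this way are called *equivalent*. We write

$$
r(x)=\sqrt{\det\nabla^2\phi(x)},\qquad Z(s,\theta)=\int_\Omega e^{-s\,d_\phi(x,\theta)}r(x)\,dx .
$$

**Lemma 1.** A generator is correction-free if and only if the image $\nu$ of $r(x)dx$ under $d_\phi(\cdot,\theta)$ does not depend on $\theta$. In that case, the measures satisfying (3) are the constant multiples of $r(x)dx$.

The proof is in Appendix A. By uniqueness of Laplace transforms, it is sufficient that $Z(s,\theta)$ be finite and independent of $\theta$ for all large $s$.

### C. Earlier results

Table I compares the conditions of [3], [4] with the one obtained here. The continuous Bregman distributions of [3] generally have parameter-dependent carriers and fall outside (2).

**Table I.** Unbiasedness holds when $\int_0^\infty g(t)f'(t)W(t)\,dt<\infty$.

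| Divergence | Support | Carrier | $W(t)$ |
|---|---|---|---|
| Mahalanobis [3] | $\mathbb R^d$ | $1$ | $t^{(d-1)/2}$ |
| IS [3] | $\mathbb R_{++}$ | $x^{-1}$ | $1$ |
| Inverse [4] | $\mathbb R_{++}$ | $x^{-3/2}$ | $(1+t)^{-1/2}$ |
| Determinantal IS [This paper] | $\xi_j>\lvert\ell_j(z)\rvert^2$ | see (11) | see (12) |

Lemma 1 links the problem to exactness of the renormalized saddlepoint approximation. In one dimension, exactness for all sample sizes singles out the Gaussian, gamma and inverse Gaussian families [5], [6].

In higher dimensions, the standard examples come from transformation models, such as the Wishart family [7], and from combining reproductive models by successive conditioning [8]. There are also special cases such as the hyperboloid distribution [9]. Harremoës [10] surveys the problem and regards a full catalog as out of reach. Kontsevich and Odesskii [11] study a related formal problem, with arbitrary amplitudes and a pure power of $s$ in place of $Z$.

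Our construction cancels a complex Gaussian determinant against a sum over bases. This mechanism is known from the dimensional reduction of Parisi and Sourlas [12] and of Brydges and Imbrie [13]. To our knowledge, the resulting exponential families and the converse theorem are new.

## III. Models and conditions under determinantal divergences

### A. Determinantal divergence

An *elementary generator* in $p\ge0$ variables is a sum of $p$ terms in separate variables, each equal to $u^2/2$ with $u\in\mathbb R$ or to $1/(2u)$ with $u>0$. Its divergence is a sum of squared distances and inverse divergences.

**Definition 2 (Determinantal generator).** Let $k>0$, $m\ge1$ and $n\ge0$. Let $\ell_1,\dots,\ell_m$ be complex linear forms on $\mathbb C^n$ whose only common zero is $0$. Let $q_j(u_j)$ be elementary generators in disjoint groups of $p_j\ge0$ variables. The determinantal generator is

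$$
\phi=-k\sum_{j=1}^m\Big(1+\frac{p_j}{2}\Big)\log S_j,\qquad S_j=\xi_j-|\ell_j(z)|^2-q_j(u_j), \tag{4}
$$

on the set where all $S_j>0$. For $n=1$, we also allow every $|\ell_j(z)|^2$ to be replaced by one common elementary generator in two variables.

**Theorem 1.** Every determinantal generator is correction-free. So is every sum of elementary and determinantal generators in disjoint groups of variables.

We first compute $Z$ for a larger class, which is also needed for the converse. For real $z$ and positive $v_i$, let

$$
\phi=Q_0-\sum_{j=1}^m k_j\log S_j,\qquad S_j=\xi_j-Q_j,\qquad Q_j=\tfrac12z^{\rm T}A_jz+\sum_i\frac{\lambda_{ji}}{2v_i}, \tag{5}
$$

where $k_j>0$, $A_j\succeq0$ and $\lambda_{ji}\ge0$. Put $B_j=A_j\oplus\operatorname{diag}_i(\lambda_{ji})$ and assume $\sum_{j=0}^mB_j\succ0$. Define

$$
B(t)=B_0+\sum_{j=1}^m t_jB_j,\qquad h(t)=\sqrt{\det B(t)} .
$$

For a parameter $\theta$, write $\sigma_j=S_j(\theta)$ and $\tau_j=k_j/\sigma_j$.

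**Lemma 2.** Let $T_1,\dots,T_m$ be independent gamma variables, where $T_j$ has shape and rate $sk_j$. For the generator (5),

$$
Z(s,\theta)=\Big(\frac{2\pi}{s}\Big)^{\frac{d-m}{2}}\prod_{j=1}^m\Big(\sqrt{k_j}\,Z_{k_j}(s)\Big)\cdot\frac{\mathbb E\,h(\tau_1/T_1,\dots,\tau_m/T_m)}{h(\tau)}, \tag{6}
$$

where $Z_k(s)=\int_0^\infty e^{-sk(T-\log T-1)}\,dT/T=e^{sk}(sk)^{-sk}\Gamma(sk)$.

*Proof.* Direct substitution gives

$$
d_\phi(x,\theta)=\sum_jk_j\Big(\frac{S_j}{\sigma_j}-\log\frac{S_j}{\sigma_j}-1\Big)+d_{Q_0+\sum_j\tau_jQ_j}(x,\theta). \tag{7}
$$

With $t_j=k_j/S_j$, the Hessian is $\sum_jk_j(dS_j)^2/S_j^2+\nabla^2Q_0+\sum_jt_j\nabla^2Q_j$. The change of variables from $(\xi,z,v)$ to $(S,z,v)$ has Jacobian one. Hence

$$
r=h(t)\prod_j\frac{\sqrt{k_j}}{S_j}\prod_iv_i^{-3/2}. \tag{8}
$$

As emphasized in [4], the inverse Gaussian and Gaussian normalization constants agree:

$$
\int_0^\infty v^{-3/2}\exp\Big(-\frac{\lambda(v-\vartheta)^2}{2\vartheta^2v}\Big)dv=\sqrt{\frac{2\pi}{\lambda}} .
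$$

Integration over $(z,v)$ at fixed $S$ therefore contributes $(2\pi/s)^{(d-m)/2}/h(\tau)$. Substituting $S_j=\sigma_jT_j$ gives (6). ∎

*Proof of Theorem 1.* The generator (4) has the form (5) with $k_j=k(1+p_j/2)$. The real determinant of a Hermitian form is the square of its complex determinant. By the Cauchy–Binet formula, $h(t)$ is a constant multiple of $\Delta(t)\prod_jt_j^{p_j/2}$, where

$$
\Delta(t)=\det\Big(\sum_jt_j\ell_j^*\ell_j\Big)=\sum_{|I|=n}|\det(\ell_j)_{j\in I}|^2\prod_{j\in I}t_j. \tag{9}
$$

In the variant for $n=1$, the same holds with $\Delta(t)=\sum_jt_j$. For $s>1/k$,

$$
\frac{\mathbb E\,T_j^{-p_j/2-1}}{\mathbb E\,T_j^{-p_j/2}}=\frac{sk_j}{sk_j-p_j/2-1}=\frac{sk}{sk-1},
$$

and this does not depend on $j$. Every monomial of $\Delta$ contains exactly $n$ distinct variables. The last factor in (6) thus equals

$$
\Big(\frac{sk}{sk-1}\Big)^n\prod_j\mathbb E\,T_j^{-p_j/2},
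$$

which is free of $\theta$. Elementary generators are the case $m=0$ of (6). Finally, $Z$ is multiplicative over disjoint groups of variables. ∎

### B. Determinantal IS distribution

For the rest of this section, take $n\ge1$ and $p_j=0$ in (4), with the terms $|\ell_j(z)|^2$ unchanged. Then $x=(\xi,z)\in\mathbb R^m\times\mathbb C^n$ and $d=m+2n$. If $\zeta$ is the $z$-component of $\theta$, the divergence is

$$
d_\phi(x,\theta)=k\sum_{j=1}^m\Big(\frac{S_j+|\ell_j(z-\zeta)|^2}{\sigma_j}-\log\frac{S_j}{\sigma_j}-1\Big). \tag{10}
$$

**Definition 3 (Determinantal IS distribution).** For a generating function $g\ge0$, the determinantal IS distribution has density

$$
p(x|\theta)=\frac1C\,\frac{\Delta(1/S_1,\dots,1/S_m)}{S_1\cdots S_m}\,g(d_\phi(x,\theta)). \tag{11}
$$

By (8), Theorem 1 and Lemma 1, the normalization constant $C$ does not depend on $\theta$.

**Assumption 1.** The generating function satisfies $0<C<\infty$.

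**Theorem 2.** Under Assumption 1, the model (11) satisfies (1) if and only if

$$
\int_0^\infty g(t)f'(t)\,\frac{e^{t/k}\,t^{(d-1)/2}}{(1+t)^{(m+1)/2}}\,dt<\infty. \tag{12}
$$

In particular, its mean always exists and equals $\theta$.

*Proof.* By Theorem 1, only absolute convergence is at issue. The preceding proof gives $Z(s)\propto(s-1/k)^{-n}Z_k(s)^m$. The function $Z_k$ is the Laplace transform of a density comparable to $1+t^{-1/2}$. Convolving $m$ copies of that density with $t^{n-1}e^{t/k}$ shows that

$$
\frac{d\nu}{dt}\asymp e^{t/k}\,t^{d/2-1}(1+t)^{-m/2}. \tag{13}
$$

Fix $\theta$. Where $d_\phi\le1$, we have $\|x-\theta\|\asymp\sqrt{d_\phi}$. Where $d_\phi>1$, we have $c\le\|x-\theta\|\le c'(1+\sum_j\xi_j)$ for positive constants $c,c'$, because $\xi_j>|\ell_j(z)|^2$.

Since $\xi_j>0$, equation (3) gives $\int w(d_\phi)\xi_j\,r\,dx=\theta_j\int w\,d\nu$ for every measurable $w\ge0$. Therefore

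$$
\mathbb E_\theta\big[f'(d_\phi)\|X-\theta\|\big]\asymp\int g(t)f'(t)\min(1,\sqrt t)\,\nu(dt).
$$

Together with (13), this gives (12). For $f'=1$, the integral is finite by Assumption 1. ∎

**Corollary 1.** For $k>1$ and $g(t)=e^{-t}$, the model (11) is the regular exponential family

$$
p(x|\theta)=\frac{(k-1)^n}{\pi^n\,\Gamma(k)^m}\,\Delta\Big(\frac1{S_1},\dots,\frac1{S_m}\Big)\prod_{j=1}^m\tau_j^kS_j^{k-1}e^{-\tau_j(S_j+|\ell_j(z-\zeta)|^2)}. \tag{14}
$$

For every sample size, its renormalized saddlepoint approximation is exact, and the null law of its likelihood ratio statistic is free of $\theta$.

*Proof.* The constant follows from (6) and (8). In real coordinates, the natural parameter is $(-\tau,\eta_z)$ with $\eta_z=B(\tau)\zeta$. Up to a constant, the cumulant function is

$$
\psi=-k\sum_j\log\tau_j+\tfrac12\eta_z^{\rm T}B(\tau)^{-1}\eta_z .
$$

It diverges as any $\tau_j\to0$, so the natural parameter space is open.

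Put $\eta=\nabla\phi(\theta)$. The density $Z(N)^{-1}r(x)e^{-Nd_\phi(x,\theta)}$ has cumulant generating function $N\psi(\eta+\cdot/N)-N\psi(\eta)$. It is therefore the density of the sample mean $\bar X$. By Lemma 1, the law of $2Nd_\phi(\bar X,\theta)$ is free of $\theta$. ∎

### C. Discussion

We now show that the two standard constructions of Section II-C do not produce (14). A family obtained by successive conditioning has a *cut* [14]. In that case, some linear statistic of rank strictly between $0$ and $d$ has a covariance that depends only on its own mean.

Call $\ell_1,\dots,\ell_m$ *indecomposable* if they cannot be split into two nonempty groups whose spans meet only in $0$.

**Theorem 3.** Let $m\ge2$, $k>1$, and let the forms be indecomposable.

1. The bijections of $\Omega$ that preserve (10) do not act transitively.
2. Under (14), no linear statistic of rank strictly between $0$ and $d$ has a covariance that depends only on its own mean.

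The proof is in Appendix D. Taking $n=1$ and $\ell_j(z)=z$ gives an example in every dimension $d\ge4$. Any $m>n$ forms in general position give further examples.

## IV. Characterization among barrier divergences

We now allow arbitrary overlaps between the terms. Write $x=(y,v)\in\mathbb R^{d-b}\times\mathbb R_{++}^b$, where $b\ge0$.

**Definition 4 (Barrier generator).** Let $P_0,\dots,P_m$ be convex polynomials of any degree, where $m\ge0$. Let $\lambda_{ji}\ge0$ and $k_j>0$. A barrier generator is

$$
\phi=G_0-\sum_{j=1}^mk_j\log(-G_j),\qquad G_j(y,v)=P_j(y)+\sum_{i=1}^b\frac{\lambda_{ji}}{2v_i}, \tag{15}
$$

on $\Omega=\{G_1<0,\dots,G_m<0\}$, provided that $\Omega\ne\emptyset$ and the Hessian is positive definite.

This class contains the Mahalanobis, IS, inverse and multivariate inverse divergences of [3], [4].

**Assumption 2.** The polynomials $P_1,\dots,P_m$ are nonconstant, and no two are scalar multiples of each other.

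For $b=0$ this is no restriction, since constant terms of $\phi$ can be dropped and proportional ones merged.

**Theorem 4.** Under Assumption 2, a barrier generator is correction-free if and only if it is equivalent to a sum of elementary and determinantal generators in disjoint groups of variables.

Sufficiency is Theorem 1. Necessity has two stages.

- Appendix B shows that all the polynomials have degree at most two and that each logarithm has its own free coordinate $\xi_j$. This reduces (15) to (5).
- Appendix C shows that the shared part of each term has rank zero or two. It then builds the complex structure and determines the weights.

The restriction to a class cannot simply be deleted. For $d\ge2$, let $T=\sum_j1/x_j$ and $\phi=k\log T$ on $\mathbb R_{++}^d$. Then $r\propto T^{-d/2}\prod_jx_j^{-3/2}$. Writing $T^{-ks-d/2}$ as a gamma integral and using the inverse Gaussian normalization gives

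$$
\int e^{-\langle\eta,x\rangle-s\phi(x)}r(x)\,dx=c(s)\Big(\sum_j\sqrt{\eta_j}\Big)^{-2ks}=c'(s)\,e^{s\phi^*(-\eta)} .
$$

Thus $\phi$ is correction-free. It is not among the generators listed in Theorem 4, because those with an orthant as domain are separable.

## V. Conclusion

We constructed a correction-free Bregman divergence from every finite configuration of complex vectors and found the exact condition on $f$. The models include regular exponential families, in each dimension from four upward, that have neither a transitive symmetry group nor a cut. Among barrier generators satisfying Assumption 2, we determined all correction-free cases. The classification of arbitrary generators remains open.

## Appendix A. Proof of Lemma 1

For compactly supported $W\in C^1[0,\infty)$,

$$
\nabla_\theta\int W(d_\phi(x,\theta))\,\mu(dx)=-\nabla^2\phi(\theta)\int W'(d_\phi(x,\theta))(x-\theta)\,\mu(dx).
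$$

Every $w$ in Definition 1 is such a derivative $W'$. Hence (3) holds exactly when the image $\nu_\mu$ of $\mu$ is free of $\theta$.

Assume this, and fix a nonzero $W\ge0$. For $a\in C_c(\Omega)$, Fubini's theorem gives

$$
\varepsilon^{-d/2}\!\int W(t/\varepsilon)\,\nu_\mu(dt)\int a\,r\,d\theta=\int\Big[\varepsilon^{-d/2}\!\int W\Big(\frac{d_\phi(x,\theta)}{\varepsilon}\Big)a(\theta)r(\theta)\,d\theta\Big]\mu(dx).
$$

For $\varepsilon\le1$, the bracket is supported in a fixed compact set. By Taylor's formula, it converges uniformly as $\varepsilon\to0$ to $a(x)\int W(\|u\|^2/2)\,du$. The first factor on the left does not involve $a$, so $\mu$ is a multiple of $r\,dx$. This is the usual argument identifying the Jeffreys measure; compare [10]. ∎

## Appendix B. Proof of Theorem 4: reduction to (5)

Let (15) be correction-free and satisfy Assumption 2. Write $\psi=\phi^*$, $\mathcal N=\nabla\phi(\Omega)=\operatorname{int}\operatorname{dom}\psi$, and $t_j=-k_j/G_j$.

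**Step 1: $Z(s)$ is finite for large $s$.** Fix $\theta$, put $D=1+d_\phi(\cdot,\theta)$, and let $c$ denote varying constants. Convexity gives $\|x\|\le cD$, and hence $\phi\le cD$.

Each summand $P_0$, $\lambda_{0i}/(2v_i)$ and $-k_j\log(-G_j)$ is convex, so it is at least $-cD$. Each is therefore also at most $cD$. In particular, $1/|G_j|\le e^{cD}$.

For each $i$, some $\lambda_{ji}$ is positive. Either the bound just obtained or the inequality $\lambda_{ji}/(2v_i)<-P_j\le cD$ gives $1/v_i\le cD$.

The entries of the Hessian are polynomials in $y$, $1/v_i$ and $1/G_j$, so $r\le e^{cD}$. Thus $Z(s)=\int e^{-st}\nu(dt)$ is finite for $s>s_0$, for some $s_0\ge0$.

**Step 2: analytic continuation.** Let $K=\{(\eta,s):s>0,\ \eta/s\in\mathcal N\}$ and $\Psi(\eta,s)=s\psi(\eta/s)$. We show that $\Psi$ extends holomorphically to the tube $K+i\mathbb R^{d+1}$, with

$$
\operatorname{Re}\Psi(\eta,s)\le\Psi(\operatorname{Re}\eta,\operatorname{Re}s). \tag{16}
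$$

On the part of the tube where $\operatorname{Re}s>s_0$, the function

$$
M(\eta,s)=Z(s)^{-1}\int e^{\langle\eta,x\rangle-s\phi(x)}r(x)\,dx
$$

is meromorphic and equals $e^\Psi$ at real points. For $\kappa>1$, put $M_\kappa(\eta,s)=M(\kappa\eta,\kappa s)$. Then $dM_\kappa/M_\kappa=\kappa\,dM/M$ at real points, and hence everywhere.

Along any irreducible hypersurface, the order of $M_\kappa$ is therefore $\kappa$ times the order of $M$. Both orders are integers. Taking $\kappa$ irrational shows that $M$ has no zeros or poles. The domain is convex, so $\Psi=\log M$ is holomorphic there. Homogeneity extends it to the whole tube.

For large $\kappa$, the triangle inequality gives

$$
|Z(\kappa s)|\,e^{\kappa\operatorname{Re}\Psi(\eta,s)}\le Z(\kappa\operatorname{Re}s)\,e^{\kappa\Psi(\operatorname{Re}\eta,\operatorname{Re}s)} .
$$

Since $\nu[0,t]\sim ct^{d/2}$ as $t\to0$, we have $Z(\kappa s)\sim c'(\kappa s)^{-d/2}$ as $\kappa\to\infty$. Taking $\kappa$-th roots proves (16).

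**Step 3: $\psi$ is quadratic on every full line in $\mathcal N$.** Suppose $\eta+\mathbb Re\subset\mathcal N$. The function $\beta(\omega)=\Psi(\eta+\omega e,1)-\psi(\eta)$ is entire. By the identity theorem,

$$
\Psi(s\eta+s\omega e,s)=s\big(\beta(\omega)+\psi(\eta)\big)\qquad(\operatorname{Re}s>0).
$$

For $\operatorname{Im}\omega>0$, take $s=i/\omega$. Then (16) gives $\operatorname{Im}(\beta(\omega)/\omega)\ge0$.

The function $\beta(\omega)/\omega$ is entire and real on $\mathbb R$. The measure in its Herglotz representation therefore vanishes, so the function is affine.

**Step 4: the shape of $\mathcal N$.** A convex polynomial that grows at most linearly on a ray is affine on the line containing it. It is then affine, with the same slope, on all parallel lines [15, Thm. 8.8].

Let $\mathcal C$ be the cone of $y$-directions along which all $P_j$ are affine and $P_1,\dots,P_m$ are nonincreasing. Choose coordinates $y=(\xi,z)$, where $\xi\in\mathbb R^l$ ranges over the span of $\mathcal C$. After subtracting a linear function from $\phi$,

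$$
P_j=R_j(z)-\langle a_j,\xi\rangle,\qquad a_0=0 .
$$

The cone $\mathcal C=\{\xi:\langle a_j,\xi\rangle\ge0\text{ for all }j\}$ has nonempty interior in $\mathbb R^l$. The $a_j$ span $\mathbb R^l$, because the Hessian is positive definite.

If a ray stays in $\Omega$ and $\phi$ grows at most linearly on it, then its direction lies in $\mathcal C\times\mathbb R_+^b$. In those directions, $\phi$ changes at most logarithmically. The recession function of $\phi$ is thus zero on this cone and infinite elsewhere. By [15, Cor. 13.3.4],

$$
\mathcal N=\Big\{(\eta_\xi,\eta_z,\eta_v):\ -\eta_\xi\in\sum_{j\ge1}\mathbb R_{++}a_j,\quad\eta_z\text{ arbitrary},\quad\eta_v<0\Big\}. \tag{17}
$$

The equation $\eta=\nabla\phi(x)$ reads

$$
-\eta_\xi=\sum_jt_ja_j,\qquad\eta_z=\nabla R_0+\sum_jt_j\nabla R_j,\qquad-2\eta_{v_i}v_i^2=\lambda_{0i}+\sum_jt_j\lambda_{ji}. \tag{18}
$$

**Step 5: all $R_j$ have degree at most two.** Fix $\eta_\xi$ and $\eta_v$, and vary $\eta_z$. By Step 3, $\psi$ is a positive definite quadratic polynomial in $\eta_z$. Since $x=\nabla\psi(\eta)$, the map $\eta_z\mapsto z$ is an affine bijection. Moreover, $\xi=\xi(z)$ and $v=v(z)$ are polynomials of degree at most two.

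If $a_j=0$ for some $j\ge1$, then the convex function $R_j$ is negative everywhere and hence constant. Assumption 2 excludes this. So we can fix $e\in\operatorname{int}\mathcal C$, and then $\langle a_j,e\rangle>0$ for all $j\ge1$.

By (18), the sum $\sum_jt_j\langle a_j,e\rangle$ is constant in $z$. Thus the $t_j$ are bounded. By (18) again, the polynomials $v_i(z)$ are bounded and hence constant.

Each $1/t_j$ is now a positive polynomial in $z$. Along a generic ray, all nonconstant $t_j$ tend to zero. Their contribution to the sum is constant, and would be positive if there were any. Hence every $t_j$ is constant.

It follows that $R_j(z)=\langle a_j,\xi(z)\rangle+\text{const}$ for $j\ge1$, so these polynomials have degree at most two. The middle equation of (18) gives the same for $R_0$.

Put $F_j(\xi)=-P_j(\xi,0)$. Then $P_j(\xi,z)=-F_j(\xi-\xi(z)+\xi(0))$. By Assumption 2, the affine functions $F_j$ are pairwise non-proportional.

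**Step 6: $m=l$.** Choose $\xi^0$ such that the numbers $F_j(\xi^0)/\langle a_j,e\rangle$ are positive and distinct. Take $v$ large enough that $(\xi^0,0,v)\in\Omega$. For $\omega\in\mathbb C\setminus(-\infty,0]$, set

$$
x(\omega)=(\xi^0+\omega e,0,v),\qquad s=\sqrt\omega,\quad\operatorname{Re}s>0 .
$$

At this point, $1/(st_j)$ is a positive combination of $s$ and $1/s$. Hence $\operatorname{Re}(st_j)>0$. By (17) and (18), the point $(s\nabla\phi(x(\omega)),s)$ lies in the tube of Step 2.

The identity $\nabla_\eta\Psi(s\nabla\phi(x),s)=x$ holds at real points. It continues analytically to a neighborhood of this connected set of pairs $(x,s)$. Differentiating in $x$ shows that $\det\nabla^2\phi(x(\omega))\ne0$.

The Hessian equals $\sum_jk_j(dG_j)^2/G_j^2+\nabla^2G_0+\sum_jt_j\nabla^2G_j$. Use the covectors $d\xi-\xi'(0)dz$, $dz$ and $v_i^{-3/2}dv_i$, and let all $v_i\to\infty$. Locally uniformly in $\omega$,

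$$
\Big(\prod_iv_i^3\Big)\det\nabla^2\phi(x(\omega))\longrightarrow\det\Big(\sum_j\frac{k_ja_ja_j^{\rm T}}{F_j^2}\Big)\det B\Big(\frac{k_1}{F_1},\dots,\frac{k_m}{F_m}\Big).
$$

Here $F_j=F_j(\xi^0+\omega e)$, and $B$ is formed from $A_j=\nabla^2R_j$ and the $\lambda_{ji}$. The limit is positive for $\omega>0$. By Hurwitz's theorem, it has no zeros in the slit plane. By the Cauchy–Binet formula, the polynomial

$$
\sum_{|I|=l}\Big(\prod_{j\in I}k_j\Big)\big(\det(a_j)_{j\in I}\big)^2\prod_{j\notin I}F_j(\xi^0+\omega e)^2
$$

therefore has no nonreal zeros.

It has no real zeros either. At most one $F_j$ vanishes at a given real $\omega$, and the corresponding $a_j\ne0$ belongs to some basis $I$. The polynomial has degree $2(m-l)$, so $m=l$.

The $a_j$ thus form a basis. Take $\langle a_j,\xi\rangle$ minus the affine part of $R_j$ as the new coordinate $\xi_j$, and discard the affine part of $R_0$. This gives (5).

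## Appendix C. Proof of Theorem 4: the complex structure

We use one result on the supports of polynomials.

**Lemma 3** ([16], [17, Sec. 2]). Let a homogeneous polynomial have no zeros at which all variables have positive real parts. Suppose that $\alpha$ and $\beta$ are exponent vectors of its monomials and that $\alpha_i>\beta_i$. Then there is $j$ with $\alpha_j<\beta_j$ such that $\alpha-e_i+e_j$ and $\beta+e_i-e_j$ are also exponent vectors.

Let (5) be correction-free. After changing $z$ linearly and rescaling each $v_i$, we may assume $\sum_{j=0}^mB_j=I$.

**Step 1: a differential equation.** As $s\to\infty$, the first and second moments of $1/T_j-1$ are both $1/(sk_j)+O(s^{-2})$. Its higher absolute moments are $o(1/s)$.

The function $h$ is smooth on the positive orthant and has polynomial growth. The last factor of (6) is free of $\tau$, so its coefficient of $1/s$ is as well. This gives, for a constant $c$,

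$$
\sum_{j=1}^m\frac1{k_j}\big(\tau_j^2\partial_j^2+2\tau_j\partial_j\big)h=c\,h. \tag{19}
$$

**Step 2: the determinant is a monomial times a square.** Put $D=h^2$. Multiplying (19) by $4h^3$ gives the polynomial identity

$$
\sum_j\frac1{k_j}\big(2\tau_j^2D\,\partial_j^2D-\tau_j^2(\partial_jD)^2+4\tau_jD\,\partial_jD\big)=4cD^2 .
$$

Let $F$ be an irreducible real factor of $D$ with multiplicity $e$. Dividing by $F^{2e-2}$ shows that $F$ divides

$$
e(e-2)\sum_jk_j^{-1}(\tau_j\partial_jF)^2 .
$$

Suppose $e\ne2$, and let $\tau_i$ occur in $F$. Fix generic positive values of the other variables. All roots of $D$ in $\tau_i$ are real, since $B$ is a symmetric pencil with a positive definite member. Thus $F$ has a real root, and that root is simple.

The sum of squares vanishes at this root, which forces $\tau_i=0$. Hence $F$ is a constant multiple of $\tau_i$. After homogenizing, we obtain

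$$
\det\sum_{j=0}^m\tau_jB_j=\Delta(\tau)^2\prod_{j=0}^m\tau_j^{p_j}, \tag{20}
$$

where $\Delta$ is a real homogeneous polynomial divisible by no variable.

**Step 3: $\Delta$ has degree at most one in each variable.** If all $\operatorname{Re}\tau_j>0$, the matrix in (20) has a positive definite Hermitian part. So Lemma 3 applies to $\Delta$.

Monomials are eigenfunctions of the operator in (19). Every exponent vector $\alpha$ of $\Delta$ therefore satisfies

$$
\sum_{j\ge1}k_j^{-1}\Big(\alpha_j+\frac{p_j}2\Big)\Big(\alpha_j+\frac{p_j}2+1\Big)=c. \tag{21}
$$

Raising $\alpha_j$ from $a-1$ to $a$ increases the left side by $\delta_j(a)=(2a+p_j)/k_j$ for $j\ge1$. Put $\delta_0=0$. The two exchanges in Lemma 3 give

$$
\delta_i(\alpha_i)=\delta_j(\alpha_j+1)\le\delta_j(\beta_j)=\delta_i(\beta_i+1).
$$

For $i=0$, the first equality is impossible. Thus $\alpha_0$ is the same for all monomials, and it equals zero because $\tau_0\nmid\Delta$. For $i\ge1$, we get $\alpha_i\le\beta_i+1$. Since $\tau_i\nmid\Delta$, all exponents lie in $\{0,1\}$.

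Put $\rho_j=(p_j+2)/k_j$. Equation (21) now says that

$$
\sum_j\rho_j\alpha_j\quad\text{is the same for all monomials of }\Delta. \tag{22}
$$

**Step 4: unshared variables.** On $V_j=\ker(I-B_j)$, all other $B_i$ vanish. The spaces $V_j$ are mutually orthogonal. Each is spanned by a subspace of the $z$-variables and some $v$-axes. After an orthogonal change of $z$, the variables of $V_j$ enter only $Q_j$, through an elementary generator.

Let $B_j'$ be the restriction of $B_j$ to the orthogonal complement of all these spaces. Put $B'(\tau)=\sum_{j=0}^m\tau_jB_j'$. Since $I-B_j'\succ0$, no variable divides $\det B'$. By (20), $\dim V_j=p_j$ and $\det B'=\Delta^2$.

The degree of $\det B'$ in $\tau_j$ is the rank of $B_j'$. Hence $B_0'=0$, and every other $B_j'$ has rank zero or two.

The index $0$ contributes an elementary generator. An index $j\ge1$ with $B_j'=0$ contributes a generator (4) with $m=1$ and $n=0$. We now consider the remaining indices.

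**Step 5: conformal blocks.** Write $B_j'=L_j^{\rm T}L_j$, where $L_j$ has two rows. For $\tau>0$, define the $2\times2$ matrices $H_{ij}=L_iB'(\tau)^{-1}L_j^{\rm T}$. They satisfy

$$
\partial_lH_{ij}=-H_{il}H_{lj},\qquad\partial_i\partial_j\log\Delta^2=-\|H_{ij}\|_{\rm F}^2. \tag{23}
$$

By Step 3, $\det(I+tH_{jj})=\Delta(\tau+te_j)^2/\Delta(\tau)^2$ is the square of an affine function of $t$. The symmetric matrix $H_{jj}$ is therefore scalar. By (23), $H_{ij}H_{ij}^{\rm T}=-\partial_jH_{ii}$ is scalar too.

Thus $H_{ij}$ is a multiple of an orthogonal matrix. Viewed as a map of $\mathbb R^2=\mathbb C$, it is complex linear or antilinear. By analyticity, it has one type for all $\tau$. If it is not identically zero, it is invertible for generic $\tau$.

Write $i\sim j$ if $H_{ij}\not\equiv0$, and let $\epsilon_{ij}=\pm1$ record its type. If $i\sim l$ and $l\sim j$, then (23) gives

$$
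i\sim j,\qquad\epsilon_{ij}=\epsilon_{il}\epsilon_{lj}. \tag{24}
$$

So $\sim$ is an equivalence relation.

For $i\not\sim j$, evaluation at $\tau=(1,\dots,1)$ gives $B_i'B_j'=0$. The sums of $B_j'$ over the classes are therefore mutually orthogonal projections. Each is a $z$-block plus a diagonal $v$-block. Consequently, different classes involve disjoint groups of variables.

**Step 6: the weights.** Consider the symmetric matrix with entries $\tau_i\partial_i(\tau_j\partial_j\log\Delta^2)$. It annihilates $(1,\dots,1)$ by homogeneity, and it annihilates $\rho$ by (22). By (23), its quadratic form at $\rho$ is

$$
\sum_{i<j}\tau_i\tau_j\|H_{ij}\|_{\rm F}^2(\rho_i-\rho_j)^2=0 .
$$

Hence $\rho$ is constant on each class. Within a class, $k_j=k(1+p_j/2)$ for some $k>0$.

**Step 7: the shared variables.** Restrict attention to one class and its variables.

Suppose first that no $v_i$ is shared. Fix an index $l$ in the class, and interchange the two rows of $L_j$ whenever $\epsilon_{lj}=-1$. By (24), all $H_{ij}$ become complex linear.

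Stack the $L_j$ into a matrix $L$. Then $L^{\rm T}L=I$, and $LL^{\rm T}=(H_{ij}(1,\dots,1))_{i,j}$ is complex linear. The range of $L$ is therefore a complex subspace. Transporting its complex structure through $L$ makes every $L_j$ a complex linear form. With $\ell_j=L_j/\sqrt2$, we obtain (4).

Suppose instead that some $v_i$ is shared. The linear form $\lambda(\tau)=\sum_j\lambda_{ji}\tau_j$ divides $\Delta$. By Step 3, the quotient contains none of the variables of $\lambda$. By (23), an index occurring in $\lambda$ cannot be equivalent to an index that does not.

So $\lambda$ involves the whole class, and $\det B'=\lambda^2$ on this class. There are exactly two shared variables. The matrices $B_j'$ are diagonal, and hence $B_j'=\lambda_{ji}I_2$. Rescaling $\xi_j$ and $u_j$ gives the variant for $n=1$ in Definition 2. This completes the proof of Theorem 4. ∎

## Appendix D. Proof of Theorem 3

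Use real coordinates, with $|\ell_j(z)|^2=\frac12\|L_jz\|^2$ and $B_j=L_j^{\rm T}L_j$. By indecomposability, every $\ell_j$ is nonzero and any $m-1$ of the forms span the dual of $\mathbb C^n$.

Define $H_{ij}$ and $\sim$ as in Step 5 of Appendix C. The row spaces of different classes are orthogonal with respect to $B(\tau)^{-1}$. Indecomposability therefore leaves only one class, so every $H_{ij}$ is invertible for generic $\tau$.

**Part 1.** Let the bijection $\Lambda$ preserve $d_\phi$. The differences $d_\phi(\cdot,\theta)-d_\phi(\cdot,\theta')$ are affine, and their linear parts span the dual space. Hence $\Lambda$ is affine, and so is $\phi\circ\Lambda-\phi$.

Comparing the poles of the differentials shows that $\Lambda$ permutes the irreducible polynomials $S_j$ up to scale. It therefore permutes the functions

$$
-\frac{k}{S_j}\operatorname{tr}\big((\nabla^2\phi)^{-1}\nabla^2S_j\big)=\tau_j\operatorname{tr}\big(B(\tau)^{-1}B_j\big)\in(0,2].
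$$

Their product is a positive invariant. It tends to zero as $\tau_1\to0$, because the other forms span. The invariant is thus nonconstant, and the action is not transitive.

**Part 2.** The covariance of (14) is $\nabla^2\phi(\theta)^{-1}$. At $\theta$, we have $dS_j=d\xi_j-\zeta^{\rm T}B_j\,dz$. The functional $u=c^{\rm T}\xi+c'^{\rm T}z$ therefore has variance

$$
V_u=\frac1k\sum_jc_j^2\sigma_j^2+\chi^{\rm T}B(\tau)^{-1}\chi,\qquad\chi=c'+B(c)\zeta .
$$

Let $U\ne0$ be the space of functionals spanned by a linear statistic whose covariance depends only on its mean. Then $dV_u(\theta)\in U$ for all $u\in U$ and all $\theta$. We must show that $U$ is the whole dual space.

Under $\sigma\mapsto\varepsilon\sigma$ with $\zeta$ fixed, $dV_u$ splits into parts of degree zero and one. Both parts therefore lie in $U$:

$$
\sum_j\frac{k}{\sigma_j^2}\,\|L_jB(\tau)^{-1}\chi\|^2\,dS_j\in U, \tag{25}
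$$

$$
\frac1k\sum_jc_j^2\sigma_j\,dS_j+\chi^{\rm T}B(\tau)^{-1}B(c)\,dz\in U. \tag{26}
$$

First, some $u\in U$ has $\chi\ne0$ at some $\zeta$. Indeed, if $u\ne0$ has $\chi\equiv0$, then some $c_j\ne0$. Varying $\sigma$ in (26) at $\zeta=0$ gives $\xi_j\in U$. For this functional, $\chi=B_j\zeta\not\equiv0$.

Next, fix such a $\chi\ne0$. Some $L_iB(\tau)^{-1}\chi$ is not identically zero. Since

$$
\partial_i\big(L_jB^{-1}\chi\big)=-H_{ji}\,L_iB^{-1}\chi ,
$$

none of the $L_jB^{-1}\chi$ is identically zero. By (25) at a generic $\tau$, the space $U$ contains a functional with all $c_j>0$.

For this functional, choose $\zeta_0$ with $\chi=0$. Varying $\sigma$ in (26) shows that every $dS_j$, evaluated at $\zeta_0$, lies in $U$.

Now let $e=(e_\xi,e_z)$ be annihilated by $U$. Apply (25) to $e$ at $\zeta=\zeta_0+e_z$ and $\tau=c$. There $B(\tau)^{-1}\chi=e_z$ and $dS_j(e)=-\|L_je_z\|^2$. Hence

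$$
\sum_j\sigma_j^{-2}\|L_je_z\|^4=0 .
$$

This gives $e_z=0$, and then $e_\xi=0$. So $U$ is the whole dual space. ∎
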